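# Social Learning with Costly Observation: The Worst Case of Finite Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Song's model of sequential learning, each agent may pay $c$ to observe predecessors of her choice, up to a capacity. Under strong private beliefs, society attains maximal learning exactly when capacities diverge. I determine how far short a finite capacity can fall. Let $c\le 1/40$. Take the worst case over symmetric signals with unbounded beliefs and accuracy at least $2/3$, over capacity structures that are eventually at least $K$, and over symmetric equilibria. The limiting payoff gap from maximal learning is of order one for $K=1$. It is of order $c$ for every finite $K\ge2$, with constants independent of $K$. For fixed $c$, the worst-case capacity needed to close the gap is $\mu^{-1+o(1)}$, where $\mu$ is the probability of a signal too strong for observation to be worth its price. The lower bounds come from an equilibrium in which nearly everyone observes within one fixed finite set of agents forever.

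**Keywords:** Social learning, Network formation, Costly observation, Herding

**JEL Classification:** C72, D83, D85

## 1 Introduction

How many other people must one be able to consult for a society to learn well? Suppose that firms choose between two technologies one after another. Each has some private evidence and may commission a survey of earlier adopters. It chooses whom to survey, but the survey has a maximum size. One would expect a large maximum to be almost as good as no maximum.

Song [13] gives the qualitative answer. His benchmark, *maximal learning*, is the accuracy of an agent who can buy the true state at the observation cost $c$. If some signals are strong enough that she would decline, maximal learning occurs if and only if capacities tend to infinity. His argument for necessity bounds an observer's error below by a quantity smaller than $c^K$, where $K$ is her capacity. This leaves room for a much stronger theorem, in which a moderate capacity guarantees nearly maximal learning.

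I show how much of that stronger theorem is true. Theorem 1 gives two guarantees for every symmetric equilibrium, assuming symmetric signals and strong private beliefs. Let $\frac12+\kappa$ be the accuracy of a private signal, and let $\mu$ be the probability that its holder would not buy the state. Two observations limit the long-run error to $c/\kappa$. With $K$ observations, the payoff gap from maximal learning is at most $1/(\kappa\sqrt{32K\mu})$.

Theorem 2, the main result, shows that neither the order $c$ nor the exponent in the capacity scale $1/\mu$ can be improved. For every $c\le1/40$ and every large $K$, I construct a society with unbounded private beliefs in which all but finitely many agents have capacity $K$. Maximal learning would leave an error of at most $c/K$. Yet in one equilibrium the gap remains above $\delta c$, for an absolute constant $\delta>0$. In the worst case, therefore, no finite capacity improves on capacity two by more than a constant factor. For any $a<1$, the construction also keeps the gap bounded away from zero while $\mu\to0$ and $K\ge\mu^{-a}$.

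The reason is that the network freezes. Agents strictly prefer a fixed group of early movers to all later ones, so the corrections that later agents make are not passed on. The freedom to choose whom to observe is responsible. With the same signals and cost, assigning each agent two random members of the preceding cohort brings the error below $1/K$.

The lower bound is a worst-case statement. Its signal structure depends on $K$. It uses finitely many initial agents with other capacities, one of them larger than $K$. It concerns the equilibrium in which agents choose uniformly among equally good neighborhoods.

Section 2 reviews related work, and Sections 3 and 4 set out the model. Section 5 gives the guarantees and Section 6 the lower bound. Section 7 discusses them, and Section 8 concludes. Proofs are in the Appendix.

## 2 Literature Review

Sequential social learning originates with Banerjee [3] and Bikhchandani, Hirshleifer and Welch [5]. Smith and Sørensen [12] identify the role of unbounded beliefs. Acemoglu et al. [1] show that such beliefs yield learning on exogenous networks with independent neighborhoods precisely when observations expand, meaning that agents eventually look beyond every fixed finite set. Sugano [14] has recently constructed deterministic networks that learn even from bounded signals. See [6] for a survey.

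Kultti and Miettinen [10] and Çelen and Hyndman [7] study agents who pay to see actions. Kovalenko and Lukyanov [9] show that a price limits learning when only buyers' actions are recorded. In the present paper every action remains available.

The closest work is Song [13], whose model I adopt. Besides characterizing maximal learning, he shows that free observation and unbounded beliefs produce expanding observations in every equilibrium. He also works out an example with capacity one. I know of no earlier determination of the worst-case gap at larger finite capacities.

Two papers on exogenous sampling are also close. Banerjee and Fudenberg [4] show that two sampled actions can suffice for learning, because private signals settle disagreements. I borrow that idea in Theorem 1(a) and Proposition 1. Lévy, Pęski and Vieille [11] find that large samples may fail to raise welfare when the state changes and signals are costly, because sampled actions become too correlated. Here the state is fixed and signals are free, and the obstacle is the choice of whom to sample.

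## 3 Model

### 3.1 Private Signal Structure

The state $\theta\in\{0,1\}$ is uniform. Given $\theta$, agents $1,2,\ldots$ receive independent signals in $(-1,1)$ with a continuous positive density $f_\theta$. As in [13], I assume throughout that $f_1/f_0$ is strictly increasing and that $f_1(s)=f_0(-s)$.

A signal $s$ consists of a *recommendation* $\mathbf 1\{s>0\}$ and a *type*
$$r=\frac{\min\{f_0(s),f_1(s)\}}{f_0(s)+f_1(s)}.$$
The type is independent of $\theta$ and has an atomless distribution $G$. Given $r$ and $\theta$, the recommendation is wrong with probability $r$. Beliefs are *unbounded* if $0$ lies in the support of $G$. Every continuous positive density $g$ on $(0,\frac12]$ is the type density of such a structure: take $f_1(s)=\frac{1+s}{4}\,g\big(\frac{1-|s|}{2}\big)$.

Fix a cost $c\in(0,\frac12)$ and write
$$\kappa=\tfrac12-\mathbb E r>0,\qquad \mu=G(c).$$
Private beliefs are *strong* if $\mu>0$. Unbounded beliefs are strong.

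### 3.2 The Sequential Decision Process

Agent $n$ first sees her signal. She may then pay $c$ to see, simultaneously, the actions in a neighborhood of at most $K(n)$ predecessors of her choice. Finally she takes an action $a_n\in\{0,1\}$ and earns one if it equals $\theta$. Signals and neighborhoods are private. The *capacity structure* $\{K(n)\}$ is commonly known and has finitely many zeros. Write $\varepsilon_n=\mathbb P(a_n\ne\theta)$.

## 4 Equilibrium and Learning

### 4.1 Equilibrium

Following [13], an *equilibrium* is a pure perfect Bayesian equilibrium in which signals $s$ and $-s$ lead to the same neighborhood. The law of the state and actions is then invariant under exchanging $0$ and $1$. Each agent has a cutoff type, at least $c$, below which she does not observe and above which she does [13, Proposition 2].

The example uses the following tie-breaking rule. An agent who observes draws uniformly among her optimal neighborhoods of size $\min\{K(n),n-1\}$. Such neighborhoods exist because an extra observation never hurts. I call the result the *uniform equilibrium*.

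The randomization can be removed as in Dvoretzky, Wald and Wolfowitz [8]. Each agent has finitely many plans, a plan being a neighborhood and a map from observed actions and her recommendation to an action. Consider a set of types with the same optimal plans. By Lyapunov's theorem, it can be split into any given number of pieces with equal mass under both $r\,dG$ and $(1-r)\,dG$. Assign one piece to each plan in the lottery. This gives a pure equilibrium with the same law of state, neighborhoods and actions.

### 4.2 Learning

An agent who can buy the state does so when $r>c$. Her accuracy is $P^*(c)=1-\mathbb E[r;r<c]$, and her expected loss, including the cost, is $\mathbb E\min\{r,c\}$. *Maximal learning* means $1-\varepsilon_n\to P^*(c)$.

**Definition 1.** The *gap* of an equilibrium is
$$\Gamma=\limsup_{n\to\infty}\big[\varepsilon_n+c\,\mathbb P(n\text{ observes})\big]-\mathbb E\min\{r,c\}.$$

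A type below $c$ behaves as in the benchmark. A type above $c$ loses an extra $r-c$ if she does not observe, and her error probability if she does. Hence $\Gamma=0$ exactly when maximal learning occurs. Since $\mathbb P(n\text{ observes})\le1-\mu$,
$$\Gamma\le \limsup_n\varepsilon_n-(1-P^*(c)).\tag{1}$$
A lower bound on the gap is thus also a lower bound on lost accuracy.

## 5 Guarantees with Finite Observations

**Theorem 1.** *Suppose that private beliefs are strong and that $K(n)\ge K\ge1$ for all large $n$. In every equilibrium:*

*(a) if $K\ge2$, then $\displaystyle \Gamma\le\limsup_n\varepsilon_n\le\frac{c}{\kappa(1+2\kappa)}$;*

*(b) $\displaystyle \Gamma\le\frac1{\kappa\sqrt{32K\mu}}$.*

Letting $K\to\infty$ in (b) recovers Song's result that diverging capacities suffice for maximal learning.

The proof compares equilibrium behavior with sampling a few widely spaced agents. Let $p_n$ be the probability that agent $n$ does not observe and is right. Let $q_n$ be the probability that she does not observe and is wrong. The next lemma is an elementary case of the subsequence principle (see Aldous [2]).

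**Lemma 1.** *Every infinite sequence of agents has a subsequence along which $p_n\to p$, $q_n\to q$ and $\varepsilon_n\to\mathbb EZ$, for a random variable $Z\in[q,1-p]$ with the following property. For each $k$, there are $k$ agents whose error indicators have a law arbitrarily close to that of $k$ conditionally independent Bernoulli$(Z)$ variables.*

Agents who do not observe keep $Z$ away from one, so even a wrong consensus contains dissent. Part (a) exploits this dissent through the observer's own signal. Part (b) exploits it by estimating its frequency.

## 6 The Limits of Finite Observations

### 6.1 The Lower Bound

**Theorem 2.** *There is an absolute constant $\delta>0$, and for each $c\in(0,1/40]$ a constant $b>0$, with the following property. For every integer $u\ge1$ and every $K$ that is sufficiently large given $c$ and $u$, there exist a signal structure with unbounded beliefs and $\kappa\ge1/6$, an integer $T$, and a capacity structure with $K(n)=K$ for all $n>T$, such that:*

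*(a) $K^{-1-b/u}\le\mu\le K^{-1}$;*

*(b) the uniform equilibrium has $\Gamma\ge\delta^u c$;*

*(c) in that equilibrium, each agent $n>T$ pays to observe a subset of $\{1,\ldots,T\}$ with probability at least $1-1/K$.*

By part (c), Song's derivation of expanding observations does not extend to small positive costs, even conditional on observing.

Let $\mathcal F$ be the class of signal structures with unbounded beliefs and $\kappa\ge1/6$. Let $W(c,K)$ be the supremum of $\Gamma$ over $\mathcal F$, over capacity structures with $\liminf K(n)\ge K$, and over equilibria.

**Corollary 1.** *For $0<c\le1/40$,*
$$W(c,1)\ge\tfrac15,\qquad \delta c\le W(c,K)\le\tfrac92c\quad(2\le K<\infty),\qquad W(c,\infty)=0.$$

**Corollary 2.** *Fix $0<c\le1/40$, and consider signal structures in $\mathcal F$ and capacities eventually equal to $K$. As $K\mu\to\infty$, the gap tends to zero uniformly over these structures and their equilibria. For every $a<1$, there is a sequence of such structures and equilibria with $\mu\to0$, $K\ge\mu^{-a}$ and a gap bounded away from zero.*

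### 6.2 The Construction

Fix $c\le1/40$ and $u$. Let $d$ be an absolute integer constant, chosen after Lemma 3. Define the following quantities, none of which depends on $K$:
$$\rho=\frac5{32}+\frac c2,\qquad \lambda=\frac{27+14c}{5+18c}\in(5,6),\qquad L=\Big\lceil\log_\lambda\frac6c\Big\rceil,$$
$$j=L+2u+3d+4,\qquad z=\lambda^{-j}.$$
The small parameters are
$$x=K^{-1/u},\qquad \nu=\frac xK,\qquad \mu_0=\nu x^{L+2d+1},\qquad \xi=x^{2j},\qquad \eta=\frac{\xi}{2K}.$$
They satisfy
$$K\mu_0\le x^L,\qquad x^{j-d}=x\mu_0\nu,\qquad \mu_0x^{j-d-L}=\nu x^{j+d+1},\qquad \xi=o(\nu x^{j+d}).\tag{2}$$

Asymptotic notation refers to $K\to\infty$ with $c$ and $u$ fixed. It is uniform over agents, neighborhoods and regular types (defined next). The letter $\gamma$ denotes positive constants that depend only on $c$ and $u$.

The type distribution has five components. The first four have continuous densities that vanish at their endpoints, and the last is uniform.

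| Support | Mass |
|---|---|
| $[\frac14,\frac14+\nu]$ | all remaining mass |
| $[\rho,\rho+\nu]$ | $\nu$ |
| $[\frac1{16},\frac1{16}+\nu]$ | $c\nu$ |
| $[\frac c2,\frac c2+\nu]$ | $\mu_0$ |
| $(0,\frac12]$ | $\eta$ |

Types in the first interval are *ordinary*. Types in the first three intervals are *regular*. The recommendation of a regular type has a likelihood ratio in $[1/15,15]$.

Capacities are as follows, with $N$ given by Lemma 3 and $M=\lceil2(N+K^2+K)^2/\xi\rceil$.

| Agents | Name | Capacity |
|---|---|---|
| $1,2$ | | $0$ |
| $3$ | the leader | $2$ |
| $4,\ldots,M+3$ | the pool | $1$ |
| $T=M+4$ | the expert | $N$ |
| $n>T$ | late agents | $K$ |

Write $y=(a_1,a_2,a_3)$. A pool agent *dissents* if her action differs from $a_3$. A late agent dissents if hers differs from $a_T$. The next three lemmas concern the uniform equilibrium for sufficiently large $K$.

**Lemma 2.** *Every value of $y$ has probability at least $\gamma\nu$ in each state, and a likelihood ratio in $[1/150,150]$. Given $(\theta,y)$, pool agents dissent independently. They do so with probability $\alpha$ if $a_3=\theta$ and $\beta$ otherwise, where*
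$$\alpha\sim\frac{5+18c}{32}\,\nu,\qquad \beta\sim\frac{27+14c}{32}\,\nu.$$

In particular, $\beta/\alpha\to\lambda$. Each dissenter in the pool is moderate evidence against the leader. The expert samples enough of the pool to see many dissenters.

**Lemma 3.** *There is an absolute constant $A\ge1$ such that, if $z\le1/A$, one can choose $N$, independently of $M\ge N$, so that*
$$z/A\le\mathbb P(a_T\ne\theta\mid\theta,y)\le Az\qquad\text{for all }\theta,y.$$

Now fix $d$ with $5^d\ge10^5A$. Then $Az\le10^{-5}c$, so the lemma applies.

**Lemma 4.** *Every late agent of regular type observes. Each of her optimal neighborhoods contains the expert and no late agent. Her error probability is at least $\varepsilon_T-o(1)$.*

Lemma 4 is the heart of the argument. A late agent follows the expert unless her other observations show substantial dissent. Late dissenters are more informative than pool dissenters, but they are so much rarer that she searches the pool instead. Occasionally she finds enough dissent to correct the expert. Different agents search different parts of the pool, so these corrections are scattered. They are also much less frequent than dissent by agents who never observed. Her successors therefore gain too little by watching her, and they search the pool as well.

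## 7 Discussion

### 7.1 Assigned Neighborhoods

The signals and the cost in Theorem 2 permit almost perfect learning from two observations. Divide the agents into successive cohorts whose sizes are at least two and tend to infinity. The first cohort observes nobody. Every other agent may pay $c$ to see two members of the preceding cohort, drawn uniformly and independently across agents.

**Proposition 1.** *For the cost and signal structure of Section 6.2, with $K$ sufficiently large, every equilibrium with these assigned pairs has $\limsup_n\varepsilon_n\le1/K$.*

Taking $u=1$, two assigned observations can thus give an error smaller, by a factor of at least $\delta cK$, than $K$ chosen ones.

### 7.2 What the Lower Bound Does Not Cover

Song's theorem holds in every equilibrium and depends only on the tail of the capacity structure. Theorem 2 limits quantitative statements of the same form. It does not determine the gap in the best equilibrium, or when capacity is $\min\{K,n-1\}$ from the start. For a fixed signal structure, the gap does vanish as $K\to\infty$, by Theorem 1(b). The constant $\delta$ is very small, and I have not tried to optimize it.

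## 8 Conclusion

For symmetric, unbounded and reasonably accurate signals, a second observation reduces the worst-case gap from a constant to the order of the observation cost. No further finite increase in capacity changes that order. A large capacity guarantees nearly maximal learning once it is large relative to $1/\mu$, and no smaller power of $1/\mu$ will do. Below that scale, agents can keep returning to the same early sources while new information goes unused.

## APPENDIX

**Proof of Lemma 1.** Let $X_n=\mathbf 1\{a_n\ne\theta\}$. Pass to a subsequence along which $p_n$ and $q_n$ converge and $X_n$ converges weakly in $L^2$ to some $Z$.

Let $E$ be an event determined by $\theta$ and finitely many signals. For large $n$, agent $n$'s type and the correctness of her recommendation are independent of $E$. Hence
$$q_n\mathbb P(E)\le\mathbb E[X_n;E]\le(1-p_n)\mathbb P(E).$$
Such events form a generating algebra, so $q\le Z\le1-p$ almost surely.

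The probability of a given error pattern for agents $n_1<\dots<n_k$ is the expectation of a product of factors $X_{n_i}$ or $1-X_{n_i}$. Let $n_k\to\infty$ along the subsequence, then $n_{k-1}$, and so on. By weak convergence, each step replaces one $X_{n_i}$ by $Z$. There are finitely many patterns, so the claim follows. ∎

**Proof of Theorem 1.** Apply Lemma 1 to a sequence that attains the relevant limit superior, and put $m=p+q$. The types who do not observe form a lower interval containing $(0,c)$. Therefore
$$m\ge\mu,\qquad q\le(\tfrac12-\kappa)m,\qquad p\ge(\tfrac12+\kappa)m.$$

(a) Put $\varepsilon=\mathbb EZ$ and $D=\mathbb E[Z(1-Z)]$. Type $r$ can observe two agents supplied by Lemma 1 and take the majority of their actions and her recommendation. Her error is then arbitrarily close to
$$\mathbb EZ^2+2rD=\varepsilon-(1-2r)D.$$
A type who observes in equilibrium does at least as well. A type who does not observe has an error at most $c$ larger. Averaging over types and taking limits gives $\varepsilon\le\varepsilon-2\kappa D+cm$.

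Since $1-Z\ge p$, we also have $D\ge(\frac12+\kappa)m\varepsilon$. As $m>0$, it follows that $\kappa(1+2\kappa)\varepsilon\le c$. The bound on $\Gamma$ follows from (1).

(b) Let $\psi(t)$ be $(t-q)/(1-2q)$ truncated to $[0,1]$. Consider observing $K$ agents supplied by Lemma 1 and choosing $1$ with probability $\psi(t)$, where $t$ is the fraction of ones. Since $\psi(1-t)=1-\psi(t)$, the error is arbitrarily close to $v=\mathbb E\psi(R)$, where $KR$ is Binomial$(K,Z)$ given $Z$. Every type can use this rule. Hence
$$\Gamma\le v,\qquad \mathbb EZ\le q+(1-p-q)v.$$
On the other hand,
$$(1-2q)v\le\mathbb E(R-q)_+=\mathbb EZ-q+\mathbb E(q-R)_+.$$
Because $Z\ge q$, the last term is largest when $Z\equiv q$. In that case it equals $\frac12\mathbb E|R-q|\le\frac12\sqrt{q/K}$. Combining the inequalities gives $(p-q)v\le\frac12\sqrt{q/K}$. Now use $p-q\ge2\kappa m$, $q\le m/2$ and $m\ge\mu$. ∎

**Proof of Lemma 2.** Agents 1 and 2 follow their recommendations and err independently with probability $\frac14+o(1)$. An ordinary leader who observes them takes the majority of their actions and her recommendation. Her error is then $\frac5{32}+o(1)$. Since $\frac14-\frac5{32}>c$, she does observe, and $\varepsilon_3\to\frac5{32}$.

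The likelihood ratio of $(a_1,a_2)$ is at most $9+o(1)$ in either direction. A leader of type near $\frac1{16}$ therefore always follows her recommendation. So, given $(\theta,a_1,a_2)$, each action is taken by a regular leader with probability at least $c\nu/16$. Nonregular types have mass $o(\nu)$, so the conditional likelihood ratio of $a_3$ is at most $15+o(1)$ in either direction. This proves the first assertion.

By symmetry, type $r$ attains error $\min\{r,\varepsilon_i\}$ by observing agent $i$ alone. Suppose that the leader is strictly the most accurate predecessor of a pool agent, as she is for agent 4. That agent copies the leader if $r>\varepsilon_3+c$ and otherwise follows her recommendation. Thus
$$\alpha=\mathbb E[r;\,r<\varepsilon_3+c],\qquad \beta=\mathbb E[1-r;\,r<\varepsilon_3+c].$$
Since $\rho<\frac5{32}+c<\frac14$, these have the stated asymptotics. Her error exceeds the leader's by
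$$(1-\varepsilon_3)\alpha-\varepsilon_3\beta=\big(\tfrac{13}{32}c+o(1)\big)\nu>0.$$
The leader therefore remains strictly the most accurate, and induction completes the proof. ∎

**Proof of Lemma 3.** Let $U_k$ and $U'_k$ be the Poisson probabilities with means $m$ and $\lambda m$. Then
$$\frac{U'_k}{U_k}=\lambda^{k-k_*},\qquad k_*=\frac{(\lambda-1)m}{\log\lambda}\in\Big[2m,\frac{\lambda m}2\Big].$$
The sum $\sum_k\min\{U_k,U'_k\}$ is continuous in $m$, equals one at $m=0$, and tends to zero. Choose $m$ so that it equals $z$. The sum is at least $e^{-6m}$, so $m$ exceeds any prescribed absolute constant when $z$ is small enough.

For such $m$, we have $U_{k+1}/U_k\le\frac23$ when $k\ge k_*-7$, and $U'_{k-1}/U'_k\le\frac23$ when $k\le k_*+7$. Within distance $7$ of $k_*$, consecutive terms of either sequence have ratios in $[\frac14,4]$. Consequently $z$ and the four sums
$$\sum_{k>k_*+5}U_k,\qquad\sum_{k\ge k_*-5}U_k,\qquad\sum_{k<k_*-5}U'_k,\qquad\sum_{k\le k_*+5}U'_k\tag{3}$$
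are all within an absolute factor of $U_{\lfloor k_*\rfloor}$.

Set $N=\lceil m/\alpha\rceil$. Any neighborhood of size $N$ has between $N-3$ and $N$ pool members. Given $(\theta,y)$, the number of dissenters among them converges in law to $U$ if $a_3=\theta$, and to $U'$ otherwise.

Fix $k$, and consider an observed pattern in which $k$ pool members dissent. If the leader is not observed, the pattern could also arise with $a_3$ equal to the pool's minority action. That explanation has probability at most $\nu^{N-3-k}$. The true explanation has probability at least a constant times $\nu^{k+1}$ in each state, so the other one is negligible.

For a regular expert, the posterior odds that the pool's majority is wrong are therefore $(1+o(1))\lambda^{k-k_*}$ times a factor in $[1/2250,2250]$. This factor accounts for the first three agents and her recommendation. Since $\lambda^5>2250$, she follows the majority if $k<k_*-5$ and opposes it if $k>k_*+5$.

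Up to $o(1)$, her conditional error thus lies between the first two sums in (3) if $a_3=\theta$, and between the last two otherwise. For small $z$ it is below $\frac1{16}-c$, so every regular type observes. The other types have mass $o(1)$. A large enough absolute constant $A$ now gives the lemma. ∎

**Proof of Lemma 4.** A regular late agent observes, because copying the expert gives error $\varepsilon_T\le Az<\frac1{16}-c$. I prove the assertion about neighborhoods by induction. Fix $n>T$ and assume it for the late agents before $n$. No estimate below depends on $n$.

*Step 1: an auxiliary law.* Define a law $Q$ for the state and the actions before $n$ as follows.

- The first three agents and the pool act as in equilibrium.
- The expert and each regular late agent use their equilibrium rules. However, each replaces the pool members in her neighborhood by fresh copies that nobody else sees. Given $(\theta,y)$, these copies are independent and distributed as in Lemma 2.
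- Late agents with $r<c$ follow their recommendations. The remaining late types, of mass at most $\eta$, copy the expert.

Under $Q$, the vector $\omega=(\theta,y,a_T)$ has its equilibrium law. By Lemmas 2 and 3, each of its values has probability at least $\gamma\nu$. Given $\omega$, the pool agents and late agents act independently, and the pool's dissent probabilities are still $\alpha$ or $\beta$, both at most $\nu$.

For any set $B$ of at most $K$ predecessors, the laws of $(\omega,a_B)$ under $Q$ and in equilibrium differ by at most $\xi$ in total variation. To see this, note that uniform tie-breaking preserves invariance under permutations of the pool. Given its size, each agent's pool sample is thus uniform. Samples are independent across agents.

Draw first the types and neighborhoods of the expert and of the late members of $B$. The chance that one of these late agents has a nonregular type $r\ge c$ is at most $K\eta=\xi/2$. The chance that their pool samples and the expert's overlap one another or $B$ is at most $(N+K^2+K)^2/M\le\xi/2$. Outside these events, the two conditional laws coincide by the induction hypothesis.

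*Step 2: a little dissent never overturns the expert.* Call a late agent $i$ *quiet* if
$$c\mu_0/3\le Q(a_i\ne a_T\mid\omega)\le2\mu_0\qquad\text{for all }\omega.$$
Let $D$ be a set of at most $K$ pool agents and quiet late agents. Its *weight* $w$ is the number of pool dissenters plus $L$ times the number of late dissenters. By (2),
$$\mathbb E_Q[x^{-w}\mid\omega]\le(1+\nu/x)^K(1+2\mu_0x^{-L})^K\le e^3.$$
Hence, for every integer $i$,
$$Q(w\ge i\mid\omega)\le e^3x^i.\tag{4}$$

Let $H=\{w\ge j-d\}$. Given $y$ and $a_T$, the odds that the expert is wrong are at most $301Az$. A regular recommendation multiplies them by at most $15$. A pool dissenter multiplies them by at most $\lambda+o(1)$, and a late dissenter by at most $6/c\le\lambda^L$. All nondissenters together contribute at most $1+o(1)$. Outside $H$, the odds are therefore at most $5000A\lambda^{-d}<\frac12$.

Let $Y=1$ if the expert is wrong and $Y=-1$ otherwise. We have shown that
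$$\mathbb E_Q[Y\mid y,a_T,a_D,\text{recommendation}]\le-\tfrac13\quad\text{outside }H.\tag{5}$$
For a decision rule $\phi$ based on these data, define
$$\operatorname{gain}(\phi)=\varepsilon_T-Q(\phi\ne\theta)=\mathbb E_Q[Y;\phi\ne a_T].$$
Equations (4) and (5) give
$$3\operatorname{gain}(\phi)+Q(\phi\ne a_T)\le4Q(H)\le4e^3x^{j-d}.\tag{6}$$

If $D$ contains only pool agents, (6) also holds with a quiet late agent in place of the expert. Indeed, given $(\theta,y)$, her action is independent of $a_D$ and wrong with probability at most $2Az$. This suffices for the bound $301Az$.

*Step 3: all late agents before $n$ are quiet.* Consider a regular type of such an agent and any neighborhood she uses. It contains the expert and no late agent, and her equilibrium error is at most $\varepsilon_T$. By Step 1, her rule has gain at least $-\xi$ under $Q$. By (6), she dissents with $Q$-probability $O(x^{j-d})$.

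Conditional on any $\omega$, this probability is $O(x^{j-d}/\nu)=o(\mu_0)$, by (2). Types below $c$ contribute a dissent probability between $c\mu_0/2$ and $\mu_0+\eta$. The remaining types contribute nothing under $Q$. So the agent is quiet.

*Step 4: the value of a pool observation.* Fix a regular type $r$ of agent $n$. Let $V_k$ be her least $Q$-error from observing the expert and at most $k$ agents who precede the expert. I claim that
$$V_k-V_{k+1}\ge\Delta:=\gamma\nu x^{j+d}\qquad\text{for }K/2\le k<K.\tag{7}$$

Take a set attaining $V_k$ that uses all $k$ places. It has $k'\ge k-3$ pool members. For fixed $i\ge0$ and $s\in\{0,1\}$, let $E_{i,s}$ be the event that:

- the expert and the observed members of $\{1,2,3\}$ choose $1$;
- exactly $i$ observed pool members choose $0$;
- the agent's recommendation is $s$.

The case $a_3=0$ contributes at most $K^i\nu^{k'-i}=o(\nu x^i)$ to its probability. Since $K\nu\to0$,
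$$Q(E_{i,s},\theta=1)\sim\pi_1\frac{(k'\alpha)^i}{i!},\qquad Q(E_{i,s},\theta=0)\sim\pi_0\frac{(k'\beta)^i}{i!}.$$
Here $\pi_\theta$ is the joint probability of state $\theta$, the first and third conditions, and $a_3=1$. The number $\pi_1$ is bounded below by an absolute constant. By Lemmas 2 and 3,
$$\frac z{2250A}\le\frac{\pi_0}{\pi_1}\le2251Az.$$

Changing $s$ changes $\pi_0/\pi_1$ by the factor $((1-r)/r)^2$. This factor tends to $9$, $((1-\rho)/\rho)^2$ or $225$. The first two limits lie in $(\lambda,\lambda^2)$ and the third in $(\lambda^3,\lambda^4)$. For at least one $s$, then, $\log_\lambda(\pi_0/\pi_1)$ is at distance at least $\gamma$ from the integers. For that $s$, choose $i$ with
$$\lambda^{-1}<\lambda^i\pi_0/\pi_1<1.$$
Both inequalities have margins independent of $K$, and $|i-j|\le d$.

On $E_{i,s}$ the optimal action is $1$. Add one pool agent, and switch to $0$ when $E_{i,s}$ occurs and she chooses $0$. The error falls by
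$$\alpha\frac{(k'\alpha)^i}{i!}\big(\lambda^{i+1}\pi_0-\pi_1+o(1)\big)\ge\gamma\nu x^{i}\ge\gamma\nu x^{j+d}.$$
This proves (7).

*Step 5: the value of late observations.* Suppose that a neighborhood $B$ contains $l\ge1$ late agents and $k$ agents who precede the expert. I claim that its least $Q$-error is at least
$$V_k-l\cdot o(\Delta).\tag{8}$$

Add the expert to $B$ if she is absent, and let $\phi$ be a $Q$-optimal rule for the enlarged set. Apply Step 2 to the pool and late members of $B$. The gain of $\phi$ is nonnegative, so $Q(\phi\ne a_T)=O(x^{j-d})$ by (6).

Define $\phi_0$ by substituting $a_T$ for every late action in $\phi$. Its error is at least $V_k$. Let $E$ be the event that some late member of $B$ dissents. Given $\omega$, this event is independent of $\phi_0$ and has probability at most $2l\mu_0=o(1)$. The two rules agree outside $E$, so $Q(\phi_0\ne a_T)=O(x^{j-d})$ as well. By (5),
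$$\operatorname{gain}(\phi)-\operatorname{gain}(\phi_0)\le Q(E\cap H)+Q(E,\ \phi_0\ne a_T).$$

On $E\cap H$, some late member dissents and the other members have weight at least $j-d-L$. By (4), the first term is at most $2e^3l\mu_0x^{j-d-L}$. The second is $O(l\mu_0x^{j-d})$. By (2), their sum is $O(l\nu x^{j+d+1})=l\cdot o(\Delta)$. This proves (8).

*Step 6: comparison of neighborhoods.* Let $B$ have at most $K$ members, and suppose that it omits the expert or contains a late agent. I show that its least $Q$-error is at least $V_{K-1}+\Delta/4$. Note that $V_{K-1}\le\varepsilon_T\le10^{-5}c$. There are three cases.

(i) *$B$ contains the expert and $l\ge1$ late agents, or it contains $l\ge2$ late agents.* Then $k\le K-1-l/2$. By (7) and monotonicity, $V_k\ge V_{K-1}+l\Delta/3$ for large $K$. Now apply (8).

(ii) *$B$ omits the expert and contains exactly one late agent $h$.* Since $h$ is quiet,
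$$Q(a_h\ne\theta)\ge\varepsilon_T+(1-\varepsilon_T)\frac{c\mu_0}3-2\varepsilon_T\mu_0\ge\varepsilon_T+\frac{c\mu_0}4.$$
By (6) applied to $h$, the remaining data reduce this error by only $O(x^{j-d})$. Both $x^{j-d}$ and $\Delta$ are $o(\mu_0)$, which gives the claim.

(iii) *$B$ contains neither the expert nor a late agent.* With probability $1-o(1)$, no pool member of $B$ dissents. The decision is then a function of $y$ and the recommendation, whose joint likelihood ratio lies in $[1/2250,2250]$. The error is thus at least $1/2251-o(1)$, which exceeds $\varepsilon_T+\Delta$.

Errors under $Q$ and in equilibrium differ by at most $\xi=o(\Delta)$. So in equilibrium $B$ is strictly worse than a neighborhood attaining $V_{K-1}$. This completes the induction.

Finally, (6) and Step 1 show that a regular late type errs with probability at least $\varepsilon_T-O(x^{j-d})-\xi=\varepsilon_T-o(1)$. ∎

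**Proof of Theorem 2.** The constructed type density is continuous and positive on $(0,\frac12]$, so beliefs are unbounded. Also $\kappa\to\frac14$. With $b=L+2d+2$, we have $\mu_0=K^{-1-b/u}$ and $\mu_0\le\mu\le\mu_0+\eta\le1/K$. This is (a).

Nonregular types have mass at most $\mu_0+\eta$, so Lemma 4 gives (c).

Every type loses at least $\min\{r,c\}$. By Lemmas 3 and 4, a regular late type loses at least $c+z/A-o(1)$. Hence, for large $K$,
$$\Gamma\ge\frac z{2A}\ge\frac{c\,6^{-(2u+3d+6)}}{2A}\ge\delta^uc,\qquad\text{where }\delta=\frac{6^{-(3d+8)}}{2A}.$$
This is (b). ∎

**Proof of Corollary 1.** Theorem 1 gives the upper bound and the case $K=\infty$. Theorem 2 with $u=1$ gives the lower bound for large $K$. It extends to all finite $K$ because $W$ is nonincreasing in $K$.

For $K=1$, give every agent capacity one. Put mass $1-\eta$ on $[\frac14,\frac14+\eta]$, with a continuous density vanishing at the endpoints, and spread mass $\eta$ uniformly on $(0,\frac12]$. Suppose that all predecessors err with probability at least $(1-\eta)/4$. A type in the first interval then gains at most $2\eta$ by observing. For $\eta<c/2$ she does not observe, so the supposition persists by induction. Thus $\Gamma\ge(1-\eta)(\frac14-c)>\frac15$. ∎

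**Proof of Corollary 2.** The first assertion is Theorem 1(b). For the second, fix $u$ with $a(1+b/u)\le1$ and let $K\to\infty$ in Theorem 2. ∎

**Proof of Proposition 1.** Members of a cohort are exchangeable, so a disagreeing pair is uninformative. An agent who pays must follow an agreeing pair, since otherwise observing would never change her action.

Let $Z_t$ be the fraction of cohort $t$ that is wrong. Let $p_t$ and $q_t$ be the probabilities that a member of cohort $t+1$ does not observe and is right or wrong, respectively. By the law of large numbers, $Z_{t+1}-\Phi_t(Z_t)\to0$ in probability as $t\to\infty$, where
$$\Phi_t(Z)=q_t(1-Z)^2+(1-2\kappa)Z(1-Z)+(1-p_t)Z^2.$$
This function is nondecreasing because $q_t\le\frac12-\kappa\le1-p_t$. Moreover $p_t\ge\mu/2$, and
$$\Phi_t(Z)-Z=(1-Z)\big(q_t(1-Z)-2\kappa Z\big)-p_tZ^2.$$

Suppose that $q_t\le\bar q$ for all large $t$, and put $\bar Z=\bar q/(\bar q+2\kappa)$. Then $\Phi_t(Z)\le\max\{\bar Z,\ Z-\mu\bar Z^2/2\}$. Iterating over a fixed number of cohorts shows that $(Z_t-\bar Z)_+\to0$ in probability.

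First take $\bar q=\frac12-\kappa$, so that $\bar Z=\frac13+o(1)$. Observing then eventually gives an ordinary type an error of at most $\frac19+\frac49\cdot\frac14+o(1)=\frac29+o(1)$. Since $\frac14-\frac29>c$, all ordinary types eventually observe.

The other types have mass at most $2\nu$, so we may now take $\bar q=\nu$. This gives $\limsup_n\varepsilon_n\le3\nu\le1/K$. ∎
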